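# A ONE-SQUARE PROOF OF CONVERGENCE FOR BILEVEL TRAINING OF MEAN-FIELD TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider repulsive mean-field attention whose parameters are trained while the tokens are still moving. Anonymous (2026) proved that inner dissipation with exponent $\beta\in(1,2]$ gives an $O(T^{-1/\beta}\log T)$ bound on the time average of the squared loss gradient. That proof estimates the loss and the inner energy gap separately, bounding three cross terms one at a time. We observe that they are exactly the three cross terms of a single square. The coupled flow therefore satisfies an exact dissipation identity, and the theorem follows by discarding the square and checking a sign. The argument recovers every case of the theorem under the same hypotheses, with smaller constants. It also shows that the logarithm can be removed when the loss stays bounded.

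## 1 INTRODUCTION

A self-attention layer moves each token according to its similarity to the others. With many tokens and many layers, this motion is modeled by a transport equation for the token distribution (Sander et al., 2022; Geshkovski et al., 2025). In the repulsive regime with symmetric positive-definite interactions, the equation is the gradient flow of an energy with a unique minimizer (Burger et al., 2025).

Training moves that minimizer, so the tokens lag behind their equilibrium and the parameters follow an inexact gradient. The main theorem of Anonymous (2026, Theorem 4.2) shows that the true gradient nevertheless tends to zero in time average, at a rate set by the inner dissipation and the learning-rate schedule. Its proof follows the usual pattern for two-timescale systems. One derives an inequality for the loss and another for the lag, choosing weights in Young's inequality so that the first compensates for the second. We ask whether these intermediate estimates are needed.

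Both can be omitted. Let $g$ be the true gradient, $u$ the error made in computing it, and $v$ the parameter gradient of the energy gap. Training decreases the sum of loss and gap at a rate proportional to $\langle g+u,g+v\rangle$, and

$$
2\langle g+u,\;g+v\rangle=\|g\|^2+\|g+u+v\|^2-\|u\|^2-\|v\|^2. \tag{1}
$$

The first term on the right is the quantity to be bounded. The second is nonnegative. The last two are the quantities that the hypotheses control.

Section 2 sets up the model. Section 3 turns (1) into a dissipation identity, and Section 4 deduces the theorem and compares the two proofs. Sections 5 and 6 cover earlier work and limitations. The appendices contain complements, none of which is used in the proof of the theorem.

## 2 BACKGROUND AND PROBLEM SETTING

We keep the setting of Anonymous (2026). Let $S=\mathbb S^{d-1}$. For a symmetric positive-definite matrix $D$ and $\mu\in\mathcal P(S)$, put

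$$
m_{D,\mu}(x)=\int_S e^{x^\top Dy}\,\mathrm d\mu(y),\qquad E_D(\mu)=\int_S m_{D,\mu}\,\mathrm d\mu .
$$

Attention with interaction matrix $D$ and value matrix $-D$ gives the inner flow

$$
\partial_t\mu_t=\operatorname{div}_S\big(\mu_t\nabla_S\log m_{D,\mu_t}\big). \tag{2}
$$

**Equilibrium at fixed parameters.** Let $D=D_\theta$ depend on $\theta\in\Theta\subset\mathbb R^r$, and let $\mu_\theta^\star$ minimize $E_{D_\theta}$. The energy gap and its dissipation are

$$
h(\mu,\theta)=E_{D_\theta}(\mu)-E_{D_\theta}(\mu^\star_\theta)\ge0,\qquad
J(\mu,\theta)=-\frac{\mathrm d}{\mathrm ds}\,h(\tilde\mu_s,\theta)\Big|_{s=0},
$$

where $\tilde\mu_s$ solves (2) from $\mu$ with $\theta$ frozen.

**Training dynamics.** The loss $\mathcal L(\theta)=F(\mu_\theta^\star,\theta)$ is differentiable and satisfies $\mathcal L\ge\mathcal L_{\inf}>-\infty$. Its gradient is approximated by a map $\mathcal I$ with $\mathcal I(\mu^\star_\theta,\theta)=\nabla\mathcal L(\theta)$. In the coupled flow, $\mu_t$ follows (2) with $D=D_{\theta_t}$, while

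$$
\dot\theta_t=-\eta_t\,\mathcal I(\mu_t,\theta_t),\qquad \eta_t=\eta_0(1+t)^{-\delta},\qquad \eta_0>0,\quad 0\le\delta<1. \tag{3}
$$

We write $h_t$ and $J_t$ for the values of $h$ and $J$ at $(\mu_t,\theta_t)$.

As in the original theorem, we assume that $h$ is differentiable in $\theta$ and that the chain rule holds along the trajectory. Explicitly, $\mathcal L(\theta_t)$ and $h_t$ are locally absolutely continuous on $[0,\infty)$, and almost everywhere

$$
\frac{\mathrm d}{\mathrm dt}\mathcal L(\theta_t)=\langle\nabla\mathcal L(\theta_t),\dot\theta_t\rangle,\qquad
\dot h_t=-J_t+\langle\partial_\theta h(\mu_t,\theta_t),\dot\theta_t\rangle. \tag{4}
$$

The goal is to bound

$$
G(T)=\frac1T\int_0^T\|\nabla\mathcal L(\theta_t)\|^2\,\mathrm dt .
$$

## 3 DISSIPATION ALONG THE COUPLED TRANSFORMER FLOW

We use the Lyapunov function of Anonymous (2026),

$$
V_t=\mathcal L(\theta_t)-\mathcal L_{\inf}+h_t\ge0,
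$$

and the three vectors

$$
g_t=\nabla\mathcal L(\theta_t),\qquad u_t=\mathcal I(\mu_t,\theta_t)-g_t,\qquad v_t=\partial_\theta h(\mu_t,\theta_t).
$$

**Lemma 3.1 (Coupled dissipation identity).** *For almost every $t$,*

$$
\dot V_t+\frac{\eta_t}{2}\Big(\|g_t\|^2+\|g_t+u_t+v_t\|^2\Big)=\frac{\eta_t}{2}\Big(\|u_t\|^2+\|v_t\|^2\Big)-J_t. \tag{5}
$$

*Proof.* By (3) and (4), $\dot V_t=-J_t-\eta_t\langle g_t+u_t,\,g_t+v_t\rangle$. Now apply (1), which holds because both of its sides expand to $2\big(\|g\|^2+\langle g,u\rangle+\langle g,v\rangle+\langle u,v\rangle\big)$. □

## 4 CONVERGENCE RATES FOR THE TRAINING DYNAMICS

The hypotheses bound the three terms on the right of (5). They are those of Anonymous (2026, Assumption 4.1), except that we require them only along the trajectory and allow $\beta>2$.

**Assumption 4.1.** *For some $a>0$, $C_{\mathcal I},L\ge0$ and $\beta\ge1$, and for almost every $t$,*

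$$
J_t\ge a\,h_t^\beta,\qquad \|u_t\|\le C_{\mathcal I}\sqrt{h_t},\qquad \|v_t\|\le L\sqrt{h_t}. \tag{6}
$$

**Theorem 4.2 (Outer stationarity).** *Suppose Assumption 4.1 holds, and set $K=\frac12(C_{\mathcal I}^2+L^2)$.*

*(i) Let $\beta>1$, $p=\beta/(\beta-1)$ and $C=K^pa^{1-p}$. Then, for every $T>0$,*

$$
G(T)\le\frac{2}{T\eta_T}\left[V_0+C\int_0^T\eta_t^p\,\mathrm dt\right]. \tag{7}
$$

*Consequently, for $0<\delta<1$,*

$$
G(T)=\begin{cases}O(T^{-\delta/(\beta-1)}),&\delta<(\beta-1)/\beta,\\ O(T^{-1/\beta}\log T),&\delta=(\beta-1)/\beta,\\ O(T^{-(1-\delta)}),&\delta>(\beta-1)/\beta.\end{cases} \tag{8}
$$

*(ii) Let $\beta=1$, $0\le\delta<1$ and $K\eta_0\le a$. Then $G(T)\le 2V_0/(T\eta_T)=O(T^{-(1-\delta)})$, which is $O(T^{-1})$ for a constant learning rate.*

*Proof.* Discard $\|g_t+u_t+v_t\|^2$ from (5) and insert (6):

$$
\dot V_t+\frac{\eta_t}{2}\|g_t\|^2\le K\eta_th_t-ah_t^\beta=:R_t. \tag{9}
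$$

In case (ii), $R_t\le0$. In case (i), $R_t\le C\eta_t^p$: indeed, $R_t>0$ forces $h_t<(K\eta_t/a)^{p-1}$, and then $R_t\le K\eta_th_t\le C\eta_t^p$. Since $\eta_t\ge\eta_T$ on $[0,T]$ and $V_T\ge0$, integrating (9) gives

$$
\tfrac12\,T\eta_T\,G(T)\le V_0+\int_0^TR_t\,\mathrm dt,
$$

which proves (7) and (ii).

Finally, $\int_0^T\eta_t^p\,\mathrm dt$ is $O(T^{1-p\delta})$, $O(\log T)$ or $O(1)$ according as $\delta$ is below, equal to or above $1/p$. Dividing by $T\eta_T\asymp T^{1-\delta}$ gives (8). □

**Discussion of the statement.** The original theorem treats $1\le\beta\le2$ and uses the constant

$$
A=\tfrac12C_{\mathcal I}^2+LC_{\mathcal I}+L^2\ \ge K .
$$

It asserts (7) with prefactor $4$ and with a constant $C_\beta$ depending only on $a,A,\beta$. It also asserts (8), and the rate in (ii) under the condition $A\eta_0\le a$. Since $K\le A$, all of these follow from Theorem 4.2, with $C_\beta=A^pa^{1-p}$. Appendix A shows that (7) also implies the bound with the particular $C_\beta$ computed in the original proof.

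For attention, uniform density and Sobolev bounds give the first inequality in (6) with $\beta=2$ (Appendix C). Under the two coupling bounds, the choice $\delta=1/2$ then yields $G(T)=O(\log T/\sqrt T)$.

**Discussion of the proof.** The function $V_t$ and the final integration are common to both proofs. The steps between them compare as follows.

| Step | Anonymous (2026, Appendix B) | Here |
|---|---|---|
| Differentiation | Separate inequalities for loss and gap, then their sum | One identity |
| Term $\langle g,u\rangle$ | Young's inequality, spending $\frac12\lVert g\rVert^2$ | Part of the square |
| Term $\langle g,v\rangle$ | Cauchy–Schwarz and a weighted Young inequality, spending $\frac14\lVert g\rVert^2$ | Part of the same square |
| Term $\langle u,v\rangle$ | Triangle inequality, Cauchy–Schwarz and both coupling bounds | Part of the same square |
| Remainder | Weighted Young inequality with exponents $\beta,p$ | The sign of $R_t$ |

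Each inequality in (6) is used once, and no auxiliary weight has to be chosen. The better constants result from leaving the three cross terms together.

Inequality (9) also improves the balanced rate when the loss stays bounded.

**Corollary 4.3 (Bounded loss).** *In Theorem 4.2(i), suppose also that $\sup_t\mathcal L(\theta_t)<\infty$. Then $\delta=(\beta-1)/\beta$ gives $G(T)=O(T^{-1/\beta})$.*

Appendix B proves this by an integration by parts. Both objectives in Anonymous (2026, Appendix E) are bounded. The first is continuous on a compact parameter interval, and the second is a quadratic function of the second moments of a probability measure on $S$. Whenever Assumption 4.1 holds for them with $\beta=2$, the balanced rate is therefore $O(T^{-1/2})$.

## 5 RELATED WORK

The model, the hypotheses, the rates (8) and the function $V_t$ are due to Anonymous (2026), whose proof is the only earlier one of this theorem that we know.

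**Coupled flows in continuous time.** Marion et al. (2025) train the parameters of a Langevin diffusion while it runs. They obtain $O((\log T)^2/\sqrt T)$ under a log-Sobolev inequality and boundedness assumptions, and their analysis inspired the original proof. Geuter et al. (2025) study a related coupled process for distributional equilibrium models. For min–max problems, Doan (2021) bounds the derivatives of the outer value and the inner gap separately and takes a weighted sum. Lee et al. (2026) develop a general Lyapunov template for strongly convex inner problems and for those satisfying an error bound. They control cross terms by Young's inequality and absorb them through timescale separation. The inner geometry in these last two works corresponds to $\beta=1$.

**Cancellation in bilevel algorithms.** The idea closest to ours appears in discrete time. Chen et al. (2021) keep the negative squared norm of the update direction in the outer descent estimate and use it to cancel a term caused by the drift of the inner solution. Dagréou et al. (2022) adapt their argument. Identity (1) is an exact version of this cancellation. With $I=g+u$, it is the sum of the standard polarization formulas

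$$
2\langle g,I\rangle=\|g\|^2+\|I\|^2-\|u\|^2,\qquad 2\langle v,I\rangle=\|I+v\|^2-\|I\|^2-\|v\|^2 .
$$

We claim no novelty for this algebra. Our contribution is to notice that, for the loss plus the energy gap, it leaves exactly the terms in (6), so that neither level needs its own estimate.

**Other ingredients.** The integration by parts behind Corollary 4.3 is the continuous form of a standard device for decreasing step sizes (Zinkevich, 2003). The Sobolev argument recalled in Appendix C is from Anonymous (2026) and parallels that of Arbel et al. (2019) for kernel-discrepancy flows.

## 6 CONCLUSION

The coupled token and parameter dynamics satisfy the exact identity (5). Discarding one square from it gives the outer stationarity theorem for every dissipation exponent and every schedule in (3). The prefactor drops from $4$ to $2$, the coupling constant drops from $A$ to $K$, and the balanced rate loses its logarithm for bounded losses.

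**Limitations.** The theorem remains conditional on the chain rule and Assumption 4.1, as the original does. We do not establish uniform density or Sobolev bounds along the attention flow. We also do not treat finitely many tokens or discrete time, and we make no claim that the rates are optimal.

## AI USE STATEMENT

The arguments and text of this note were produced by an AI system.

## A COMPARISON OF CONSTANTS FOR SECTION 4

Let $1<\beta\le2$, so that $p\ge2$. The constant computed in Anonymous (2026, Appendix B.3) can be written

$$
C_\beta=\frac1p\Big(\frac2\beta\Big)^{p-1}A^pa^{1-p}.
$$

Bernoulli's inequality gives

$$
\Big(\frac2\beta\Big)^{p-1}=\Big(1+\frac{p-2}{p}\Big)^{p-1}\ge1+\frac{(p-1)(p-2)}{p}\ge1+\frac{p-2}{2}=\frac p2 .
$$

Hence $4C_\beta\ge2A^pa^{1-p}\ge2C$. Each term of (7) is therefore at most the corresponding term of the original bound.

## B PROOF OF COROLLARY 4.3

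Set

$$
M=\sup_t\mathcal L(\theta_t)-\mathcal L_{\inf},\qquad H=(K\eta_0/a)^{p-1},\qquad \overline V=\max\{V_0,\,M+H\}.
$$

If $V_t>\overline V$, then $h_t>H$, so $R_t\le0$. By (9), $\dot V_t\le0$ at almost every such time. The locally absolutely continuous function $(V_t-\overline V)_+$ is thus nonincreasing. It vanishes at $t=0$, so $V_t\le\overline V$ for all $t$.

Since $1/\eta_t$ is nondecreasing,

$$
-\int_0^T\frac{\dot V_t}{\eta_t}\,\mathrm dt=\frac{V_0}{\eta_0}-\frac{V_T}{\eta_T}+\int_0^TV_t\,\frac{\mathrm d}{\mathrm dt}\Big(\frac1{\eta_t}\Big)\mathrm dt\le\frac{\overline V}{\eta_T}.
$$

Divide (9) by $\eta_t$, use $R_t\le C\eta_t^p$, and integrate:

$$
G(T)\le\frac{2\overline V}{T\eta_T}+\frac{2C}{T}\int_0^T\eta_t^{p-1}\,\mathrm dt .
$$

For $\delta=1/p$ we have $1-\delta=\delta(p-1)=1/\beta<1$, so both terms are $O(T^{-1/\beta})$. □

## C QUADRATIC DISSIPATION FOR THE ATTENTION FLOW

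To make the application to attention self-contained, we recall the argument of Anonymous (2026, Proposition 3.3). Let $\nu$ be the uniform probability measure on $S$. Fix $(\mu,\theta)$, and write $m=m_{D_\theta,\mu}$ and $\sigma=\mu-\mu^\star_\theta$. Suppose that, for some $c_0,B>0$,

$$
\|D_\theta\|_{\mathrm{op}}\le\Lambda,\qquad \mu\ge c_0\nu,\qquad \int_Sf\,\mathrm d\sigma\le\sqrt B\,\|\nabla_Sf\|_{L^2(\nu)}\quad\text{for all }f\in C^\infty(S).
$$

The last condition says that $\|\sigma\|_{\dot H^{-1}(\nu)}^2\le B$. Expanding the quadratic energy and then the exponential gives

$$
h(\mu,\theta)=2\int_Sm\,\mathrm d\sigma-\sum_{n\ge0}\frac1{n!}\Big\|\int_S(D_\theta^{1/2}x)^{\otimes n}\,\mathrm d\sigma(x)\Big\|^2\le2\sqrt B\,\|\nabla_Sm\|_{L^2(\nu)} .
$$

Differentiating the energy along (2) and integrating by parts gives $J=2\int_S|\nabla_Sm|^2m^{-1}\,\mathrm d\mu$ (Burger et al., 2025, Lemma 2.6). Since $m\le e^\Lambda$,

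$$
J(\mu,\theta)\ge2c_0e^{-\Lambda}\|\nabla_Sm\|_{L^2(\nu)}^2\ge\frac{c_0e^{-\Lambda}}{2B}\,h(\mu,\theta)^2 .
$$

If the three bounds hold uniformly along the trajectory, the first inequality in (6) therefore holds with $\beta=2$ and $a=c_0e^{-\Lambda}/(2B)$. At frozen parameters, $h_t$ is nonincreasing and $\frac{\mathrm d}{\mathrm dt}(1/h_t)\ge a$ while $h_t>0$, so $h_t\le h_0/(1+ah_0t)$. □
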